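\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Optimal Support Recovery from Measurements with $l_\infty$ Bounded Noise
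\thanks{Keywords: Compressed sensing, support recovery, orthogonal matching
pursuit, Dantzig selector, sparse representation of a polytope}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the entries of a $K$-sparse signal must be for its
support to be recoverable from $\y=A\x+\z$ when $\|A^*\z\|_\infty\le B$. For
every matrix with unit columns, we prove a lower bound that holds for all
decoders and is computed by linear programming. If $\delta_{14K}\le 1/2$,
orthogonal matching pursuit (OMP) followed by thresholding attains this bound
up to an absolute constant. Without any isometry assumption, if some decoder
works with entries of size $O(B)$, then so does OMP at a proportional
sparsity. For the best $m\times n$ matrix, the required size has exact order
$(1+K/\sqrt m)B$ when $2m\le n\le m^{1/\eps}$ and $K\le m^{1-\eps}$, with
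$\eps$ fixed. For all $n$ and $K$, recovery at the noise level takes at least
a constant times $\min\{n,K^2\}$ measurements, however the matrix is designed.
\end{abstract}

\section{Introduction}
The aim of compressed sensing is to identify a sparse signal from a small
number of noisy linear measurements. We call $\x\in\rn$ \emph{$K$-sparse} if it
has at most $K$ nonzero entries. Let $A$ be a real $m\times n$ matrix whose
columns $A_1,\ldots,A_n$ have unit length, and let $A^*$ be its transpose. We
observe
\begin{equation}\label{model}
 \y=A\x+\z
\end{equation}
and wish to find the support of $\x$. The noise is \emph{$l_2$ bounded} if
$\|\z\|_2\le B$, and \emph{$l_\infty$ bounded} if
\begin{equation}\label{noise}
 \|A^*\z\|_\infty\le B .
\end{equation}
This paper concerns the second model, which also underlies the Dantzig
selector \cite{CT2}. Orthogonal matching pursuit (OMP) builds a support one
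index at a time. It adds a column having the largest correlation with the
residual $\rr$, and then refits by least squares. Under (\ref{noise}) it is
stopped when $\|A^*\rr\|_\infty$ falls to a prescribed level.

Guarantees for OMP are usually stated in terms of the \emph{mutual incoherence}
$\mu(A)=\max_{i\ne j}|\ip{A_i}{A_j}|$ or the \emph{restricted isometry
constant} $\delta_K$ \cite{CT}. The latter is the least number such that
\[
 \bigl|\,\|A\h\|_2^2-\|\h\|_2^2\,\bigr|\le\delta_K\|\h\|_2^2
 \quad\text{for all $K$-sparse }\h .
\]
Without noise, Tropp \cite{T} proved that $K$ iterations suffice if
$\mu(A)<1/(2K-1)$. Davenport and Wakin \cite{DW} and Mo and Shen \cite{MS}
reached the same conclusion from bounds of order $1/\sqrt K$ on $\delta_{K+1}$.
Zhang \cite{Z} showed that $\delta_{31K}\le1/3$ is enough if $30K$ iterations
are allowed.

For noisy data, Cai and Wang \cite{CW} studied support recovery under
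incoherence. Shen and Li \cite{SL} assumed instead that
$\delta_{K+1}<1/(\sqrt K+3)$. In the model (\ref{noise}) they require the
nonzero entries to exceed a multiple of $\sqrt K B$. Wen, Zhou, Wang, Tang and
Mo \cite{W} raised the stopping level and relaxed the hypothesis to
$\delta_{K+1}<1/\sqrt{K+1}$, again with a factor $\sqrt K$. Entries of size
$O(B)$ are known to be enough when $\mu(A)$ is a small multiple of $1/K$
\cite{L}. Recently Chen, Li, Tian and Zhu \cite{CLTZ} proved that, for a
Gaussian matrix, recovery from entries of size $O(B)$ is possible with
$O(K^2\ln(n/K))$ rows and impossible with $o(K^2)$ rows. With $l_2$ bounded
noise, $O(K\ln(n/K))$ rows are enough. These results do not say what the best
decoder can do with a given matrix, or whether a well designed matrix can
avoid the quadratic cost.

We answer both questions. Let $\tau_K(A)$ be the infimum of all $\tau>0$ for
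which some map, efficient or not, returns $\supp(\x)$ from (\ref{model})
whenever $\x$ is $K$-sparse, its nonzero entries satisfy $|x_i|\ge\tau B$, and
(\ref{noise}) holds. By scaling, $\tau_K(A)$ does not depend on $B>0$. Put
\begin{equation}\label{poly}
 P_K=\{\h\in\rn:\ \|\h\|_1\le K,\ \|A^*A\h\|_\infty\le1\},\qquad
 \Gamma_K=\max_{\h\in P_K}\|\h\|_\infty .
\end{equation}
The number $\Gamma_K$ is found by solving $n$ linear programs. We prove the
following.
\begin{itemize}
\item[(1)] Every matrix satisfies $\tau_K(A)\ge\frac2{15}\Gamma_K$. If
$\delta_{14K}\le1/2$, then $\tau_K(A)\le102\,\Gamma_K$, and OMP with
thresholding attains this bound (Theorems \ref{lower} and \ref{upper}).
\item[(2)] For every matrix with $\tau_K(A)=O(1)$, both OMP and the Dantzig
selector, followed by thresholding, recover supports of size proportional to
$K$ from entries of size $O(B)$ (Theorem \ref{universal}).
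\item[(3)] Every matrix with $n\ge2m$ satisfies $\tau_K(A)\ge K/(15\sqrt m)$.
If also $n\le m^{1/\eps}$ and $K\le m^{1-\eps}$ for a fixed $\eps>0$, then
$\inf_A\tau_K(A)$ has exact order $1+K/\sqrt m$ (Theorems \ref{rows} and
\ref{best}).
\end{itemize}

Quantities like $\Gamma_K$ are known to give upper bounds for $l_1$ methods;
see Ye and Zhang \cite{YZ}, Juditsky and Nemirovski \cite{JN}, and Tang and
Nehorai \cite{TN}. Converse statements are known when the decoder must also
handle signals that are not sparse, with an error controlled by the $l_1$ norm
of the tail \cite{JN,NNW}. In that setting dense vectors may serve as
counterexamples. In ours the counterexamples must be exactly sparse. We obtain
them from Theorem \ref{main}: for every matrix, $P_K$ lies within a factor $15$
of the convex hull of its $K$-sparse points. For $A=I$ this holds with factor
$1$, and is the sparse representation of a polytope used by Cai and Zhang
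\cite{CZ}.

Section \ref{sec2} fixes notation and collects the lemmas we need. Section
\ref{sec3} treats a given matrix, and Section \ref{sec4} optimizes over all
matrices.

\section{Preliminaries}\label{sec2}
Write $G=A^*A$, and let $e_1,\ldots,e_n$ be the standard basis of $\rn$. The
set of $K$-sparse vectors is $\Sigma_K$. For an index set $S$, the submatrix
$A_S$ consists of the columns in $S$, and $\h_S$ is $\h$ with its entries
outside $S$ set to zero. We define $P_s$ by (\ref{poly}) for every real $s>0$.
For a seminorm $\nu$ on $\rn$ we put
\[
 R_K(\nu)=\max_{\h\in P_K}\nu(\h).
\]
Since $e_i\in P_K$, we have $\Gamma_K\ge1$. By homogeneity,
\begin{equation}\label{gauge}
 \|\h\|_\infty\le\Gamma_K\max\bigl\{\|G\h\|_\infty,\ \|\h\|_1/K\bigr\}
 \quad\text{for all }\h\in\rn .
\end{equation}
OMP is described in Table \ref{t}. Ties are broken arbitrarily. If an estimate
satisfies $\|\hat\x-\x\|_\infty\le b$ and all nonzero entries of $\x$ exceed
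$2b$ in magnitude, then $\supp(\x)=\{i:|\hat x_i|>b\}$. We call this last step
\emph{thresholding}.

\begin{table}[ht]
\caption{OMP with stopping level $\lambda$}\label{t}
\centering
\begin{tabular}{l}
\toprule
\textbf{Input}: $A$, $\y$, $\lambda$\\
\midrule
\textbf{Start}: $\Om_0=\emptyset$, $\x_0=0$, $\rr_0=\y$, $t=0$\\
\textbf{while} $\|A^*\rr_t\|_\infty>\lambda$\\
\quad choose $j$ maximizing $|\ip{A_j}{\rr_t}|$ and put
 $\Om_{t+1}=\Om_t\cup\{j\}$\\
\quad let $\x_{t+1}$ minimize $\|\y-A\vv\|_2$ over
 $\supp(\vv)\subset\Om_{t+1}$\\
\quad put $\rr_{t+1}=\y-A\x_{t+1}$ and increase $t$ by one\\
\textbf{end while}\\
\midrule
\textbf{Return}: $\hat\x=\x_t$\\
\bottomrule
\end{tabular}
\end{table}

The first lemma is a theorem of Alon \cite{A}. The second is Weil's bound in
characteristic two \cite[Theorem 5.38]{LN}.

\begin{lem}\label{alon}
There is an absolute constant $c>0$ with the following property. Let
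$1/(2\sqrt n)\le\gamma<1/4$. If a real $n\times n$ matrix $U$ has
$|U_{ii}|\ge1/2$ for all $i$ and $|U_{ij}|\le\gamma$ for all $i\ne j$, then its
rank is at least $c\ln n/(\gamma^2\ln(1/\gamma))$.
\end{lem}

\begin{lem}\label{weil}
Let $q$ be a power of $2$, and let $\Tr:\F_q\to\F_2$ be the trace. If
$f\in\F_q[t]$ has odd degree $d$, then
$\bigl|\sum_{t\in\F_q}(-1)^{\Tr f(t)}\bigr|\le(d-1)\sqrt q$.
\end{lem}

We next record the dual description of $P_s$.

\begin{lem}\label{dual}
For all $s>0$ and $\cc\in\rn$,
\begin{equation}\label{dualeq}
 \max_{\h\in P_s}\ip{\cc}{\h}
 =\min_{\al\in\rn}\bigl\{\|\al\|_1+s\|\cc-G\al\|_\infty\bigr\}.
\end{equation}
In particular $\Gamma_K\le1+K\mu(A)$, and there are $\al_1,\ldots,\al_n$ with
\begin{equation}\label{cert}
 \|\al_i\|_1\le\Gamma_K,\qquad\|G\al_i-e_i\|_\infty\le\Gamma_K/K .
\end{equation}
\end{lem}
\begin{proof}
The left side of (\ref{dualeq}) equals
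\[
 \max_{\|\h\|_1\le s}\ \inf_{\al}\
 \bigl\{\ip{\cc}{\h}-\ip{\al}{G\h}+\|\al\|_1\bigr\}.
\]
The minimax theorem allows us to exchange the two operations. The resulting
infimum is attained because its objective is continuous and at least
$\|\al\|_1$. Taking $\cc=e_i$ and $s=K$ gives (\ref{cert}), and the trial
vector $\al=e_i$ gives $\Gamma_K\le1+K\mu(A)$.
\end{proof}

The vectors in (\ref{cert}) force a lower isometry bound.

\begin{lem}\label{eigen}
If $s\le K/(2\Gamma_K)$, then $\|A\h\|_2^2\ge\|\h\|_2^2/(6\Gamma_K)$ for every
$s$-sparse $\h$.
\end{lem}
\begin{proof}
Write $\Gamma=\Gamma_K$ and $S=\supp(\h)$. Let $W$ have columns $A\al_i$,
$i\in S$. By (\ref{cert}), all entries of $W^*A_S-I$ have magnitude at most
$\Gamma/K$. Its operator norm is therefore at most $s\Gamma/K\le1/2$, and
$\|W^*A\h\|_2\ge\|\h\|_2/2$. On the other hand,
\[
 (W^*W)_{ij}=\ip{G\al_i}{\al_j}=(\al_j)_i+\ip{G\al_i-e_i}{\al_j}.
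\]
Hence each column of $W^*W$ has $l_1$ norm at most
$\Gamma+s\Gamma^2/K\le3\Gamma/2$. This bounds the eigenvalues of $W^*W$, so
$\|\h\|_2^2/4\le(3\Gamma/2)\|A\h\|_2^2$.
\end{proof}

The last lemma bounds the number of iterations. It is in the spirit of
\cite{Z}, but we need a form that uses no upper isometry bound.

\begin{lem}\label{stop}
Let $0<\rho\le1$, and let $k\ge1$ and $s\ge7k/\rho$ be integers. Suppose that
$\|A\h\|_2^2\ge\rho\|\h\|_2^2$ for all $s$-sparse $\h$. Let $\x$ be $k$-sparse,
and assume (\ref{noise}). Then OMP with stopping level
$\lambda\ge2B/\sqrt\rho$ makes fewer than $s-k$ iterations. Its error
$\h=\x-\hat\x$ is $s$-sparse and satisfies $\|G\h\|_\infty\le\lambda+B$.
\end{lem}
\begin{proof}
Suppose that OMP makes at least $J=s-k$ iterations. For $0\le t\le J$ put
\[
 \h_t=\x-\x_t,\qquad b_t=\|A^*\rr_t\|_\infty,\qquad
 Q_t=\|\rr_t\|_2^2-\|\z\|_2^2 .
\]
Then $\h_t$ is $s$-sparse and $\rr_t=A\h_t+\z$. For $t<J$ we have $b_t>\lambda$.
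We also have $Q_t-Q_{t+1}\ge b_t^2$, since fitting the new column alone
already gains $b_t^2$. Next,
\[
 Q_J=\|A\h_J\|_2^2+2\ip{\h_J}{A^*\z}
 \ge\rho\|\h_J\|_2^2-2B\sqrt s\,\|\h_J\|_2\ge-B^2s/\rho .
\]
The vector $A^*\rr_t$ vanishes on $\Om_t$, and $\h_t$ agrees with $\x$ outside
$\Om_t$. Therefore
\[
 Q_t=2\ip{\h_t}{A^*\rr_t}-\|A\h_t\|_2^2\le F(b_t),\qquad
 F(u):=\sum_i\max\{2u|x_i|-\rho x_i^2,\,0\}.
\]
The function $F$ is nondecreasing. Fix $u>\lambda$. Summing the decrements of
$Q_t$ from the first $t<J$ with $b_t\le u$, if there is one, we get
\[
 \sum_{t<J:\ b_t\le u}b_t^2\le F(u)+B^2s/\rho .
\]
Multiply by $2u^{-3}$ and integrate over $u>\lambda$. The left side becomes
$J$. Each nonzero $x_i$ contributes to the right side at most
\[
 \int_{\rho|x_i|/2}^\infty2u^{-3}\bigl(2u|x_i|-\rho x_i^2\bigr)\,du=\frac4\rho .
\]
Thus $s-k\le4k/\rho+B^2s/(\rho\lambda^2)\le4k/\rho+s/4$. This gives
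$s\le20k/(3\rho)$, a contradiction. The last claim follows from
$G\h=A^*\rr-A^*\z$, where $\rr$ is the final residual.
\end{proof}

\section{$l_\infty$ Bounded Noise}\label{sec3}
All our lower bounds rest on the following theorem. Its constant depends
neither on the matrix nor on the dimensions.

\begin{thm}\label{main}
For every matrix $A$ with unit columns and every integer $K\ge1$,
\[
 \conv(P_K\cap\Sigma_K)\ \subset\ P_K\ \subset\ 15\,\conv(P_K\cap\Sigma_K).
\]
\end{thm}

We first sparsify a point of the polytope by Maurey's sampling method
\cite{P}, as Rudelson and Zhou \cite{RZ} do for an $l_2$ constraint. Sampling
alone need not preserve the $l_\infty$ constraint, so we repair the sample by
matching pursuit \cite{MZ}. Two-stage constructions are familiar in greedy
approximation \cite{Te}. The difficulty here is that the repair might cancel
the large entry we want to keep. An optimal dual solution shows that it
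cannot.

\begin{proof}
The first inclusion is clear. Put $s=K/5$, so that $P_s\subset P_K\subset5P_s$.
Fix $\cc\ne0$, and let $V>0$ be the common value in (\ref{dualeq}). We shall
find a $K$-sparse vector $\g$ with
\begin{equation}\label{goal}
 \g\in\tfrac32P_s,\qquad\ip{\cc}{\g}\ge V/2 .
\end{equation}
Then $\frac23\g\in P_K\cap\Sigma_K$ and
$\ip{\cc}{\frac23\g}\ge V/3\ge\frac1{15}\max_{\h\in P_K}\ip{\cc}{\h}$. As $\cc$
is arbitrary and $P_K\cap\Sigma_K$ is compact, the second inclusion follows by
separation.

Let $\h\in P_s$ and $\al$ be optimal in (\ref{dualeq}), and put $\uu=\cc-G\al$.
Then
\[
 \ip{\al}{G\h}+\ip{\uu}{\h}=V=\|\al\|_1+s\|\uu\|_\infty .
\]
Each term on the left is at most the corresponding term on the right. Hence
\begin{equation}\label{slack}
 \ip{\al}{G\h}=\|\al\|_1,\qquad\ip{\uu}{\h}=s\|\uu\|_\infty .
\end{equation}

\emph{Step 1: sampling.} Let $X$ be the random vector that equals
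$\|\h\|_1\sgn(h_j)e_j$ with probability $|h_j|/\|\h\|_1$. Then $\E X=\h$ and
$\|AX\|_2=\|X\|_1\le s$. The variable $\ip{\uu}{X}$ never exceeds
$s\|\uu\|_\infty$, and by (\ref{slack}) this number is its mean. So
$\ip{\uu}{X}=s\|\uu\|_\infty$ with probability one. Let $\g_0$ be the average
of $M=\lceil4s\rceil$ independent copies of $X$. Since
$\E\|A(\h-\g_0)\|_2^2\le s^2/M\le s/4$, we can fix an $M$-sparse realization
with
\begin{equation}\label{sample}
 \|\g_0\|_1\le s,\qquad\ip{\uu}{\g_0}=s\|\uu\|_\infty,\qquad
 \|A(\h-\g_0)\|_2^2\le s/4 .
\end{equation}

\emph{Step 2: repair.} As long as $\|G(\h-\g_l)\|_\infty>1/2$, choose $j$ such
that $\theta_l=\ip{A_j}{A(\h-\g_l)}$ has $|\theta_l|>1/2$, and put
$\g_{l+1}=\g_l+\theta_le_j$. Each step lowers $\|A(\h-\g_l)\|_2^2$ by
$\theta_l^2$. By (\ref{sample}) we have $\sum_l\theta_l^2\le s/4$. So the
process ends after $L<s$ steps, and $\g=\g_L$ satisfies
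\begin{equation}\label{repair}
 \|G(\h-\g)\|_\infty\le\frac12,\qquad
 \|\g-\g_0\|_1\le\sum_l|\theta_l|\le2\sum_l\theta_l^2\le\frac s2 .
\end{equation}
Since $M+L<5s+1=K+1$, the vector $\g$ is $K$-sparse. Moreover
$\|G\g\|_\infty\le3/2$ and $\|\g\|_1\le3s/2$, so $\g\in\frac32P_s$.

\emph{Step 3: the value of the functional.} By (\ref{slack}), (\ref{sample})
and (\ref{repair}),
\begin{align*}
 \ip{\cc}{\g}
 &=\ip{\al}{G\h}-\ip{\al}{G(\h-\g)}+\ip{\uu}{\g_0}+\ip{\uu}{\g-\g_0}\\
 &\ge\|\al\|_1-\tfrac12\|\al\|_1+s\|\uu\|_\infty-\tfrac s2\|\uu\|_\infty
 =V/2 .
\end{align*}
This proves (\ref{goal}).
\end{proof}

Theorem \ref{main} limits what any decoder can achieve.

\begin{thm}\label{lower}
Every matrix $A$ with unit columns satisfies
\[
 \tau_K(A)\ge\max\bigl\{2,\ \tfrac2{15}\Gamma_K\bigr\}.
\]
Moreover, for every seminorm $\nu$ and every map $\Delta:\mathbb{R}^m\to\rn$,
there are a $K$-sparse $\x$ and a noise $\z$ obeying (\ref{noise}) such that
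\[
 \nu\bigl(\Delta(A\x+\z)-\x\bigr)\ge\tfrac1{15}R_K(\nu)B .
\]
\end{thm}
\begin{proof}
By Theorem \ref{main} and the convexity of $\nu$, some $\h\in P_K\cap\Sigma_K$
has $\nu(\h)\ge R_K(\nu)/15$. The two pairs $(\x,\z)=\pm(B\h,-BA\h)$ obey
(\ref{noise}), and both give $\y=0$. By the triangle inequality, $\Delta(0)$
has error at least $B\nu(\h)$ for one of them.

Now let $\h$ be any nonzero vector in $P_K\cap\Sigma_K$, and let
$a=\|\h\|_\infty=|h_i|$. Put $S=\supp(\h)\setminus\{i\}$ and
\[
 \x=4aB\sum_{j\in S}e_j,\qquad\x'=\x+2B\h .
\]
These signals are $K$-sparse, with supports $S$ and $S\cup\{i\}$. All their
nonzero entries have magnitude between $2aB$ and $6aB$. Since
$A\x+BA\h=A\x'-BA\h$, no decoder is correct for both. Thus $\tau_K(A)\ge2a$.
We may take $\h=e_1$, which gives $a=1$. By the first paragraph we may also
take $a\ge\Gamma_K/15$.
\end{proof}

When the restricted isometry constant is at most $1/2$, OMP matches both
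bounds. A single run is optimal up to a constant in all seminorms at once.

\begin{thm}\label{upper}
Suppose $\delta_{14K}\le1/2$. Let $\x$ be $K$-sparse, and assume (\ref{noise}).
Then OMP with stopping level $3B$ makes fewer than $13K$ iterations, and
\[
 \nu(\hat\x-\x)\le51\,R_K(\nu)B\quad\text{for every seminorm }\nu .
\]
Thresholding $\hat\x$ gives $\supp(\x)$ if all nonzero entries satisfy
$|x_i|>102\,\Gamma_KB$. Consequently
\[
 \tfrac2{15}\Gamma_K\le\tau_K(A)\le102\,\Gamma_K .
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{stop} with $k=K$, $\rho=1/2$ and $s=14K$. The error
$\h=\x-\hat\x$ is $14K$-sparse, and $\|G\h\|_\infty\le4B$. For the final
residual $\rr$, the vector $A^*\rr$ vanishes on the selected set. Outside that
set $\h$ has at most $K$ nonzero entries. Hence
\[
 \tfrac12\|\h\|_2^2\le\ip{\h}{A^*\rr}-\ip{\h}{A^*\z}
 \le\bigl(3\sqrt K+\sqrt{14K}\bigr)B\|\h\|_2 .
\]
It follows that $\|\h\|_1\le\sqrt{14K}\,\|\h\|_2\le(6\sqrt{14}+28)KB\le51KB$.
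So $\h\in51B\,P_K$, which is the error bound. For the support, take
$\nu=\|\cdot\|_\infty$. The lower bound on $\tau_K(A)$ is Theorem \ref{lower}.
\end{proof}

We now drop the isometry hypothesis. The mere existence of a good decoder
implies that the standard algorithms work, at a smaller sparsity. Recall that
the Dantzig selector minimizes $\|\vv\|_1$ subject to
$\|A^*(\y-A\vv)\|_\infty\le B$. The passage from $\Gamma_K$ to its error is the
usual argument \cite{JN,TN,YZ}.

\begin{thm}\label{universal}
Let $A$ be any matrix with unit columns and $\tau_K(A)\le\tau$. Then
$\Gamma:=\Gamma_K\le15\tau/2$. Let $\x$ be $k$-sparse, $k\ge1$, and assume
(\ref{noise}).
\begin{itemize}
\item[1.] If $k<K/(2\Gamma)$, the Dantzig selector satisfies
$\|\hat\x-\x\|_\infty\le2\Gamma B$.
\item[2.] If $k\le K/(86\Gamma^2)$, OMP with stopping level $5\sqrt\Gamma B$
makes at most $42\Gamma k$ iterations and satisfies
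$\|\hat\x-\x\|_\infty\le6\Gamma^{3/2}B$.
\end{itemize}
In each case, thresholding gives $\supp(\x)$ if the magnitudes of the nonzero
entries exceed twice the stated error.
\end{thm}
\begin{proof}
The bound on $\Gamma$ is Theorem \ref{lower}. Let $\h=\x-\hat\x$, and assume
$\h\ne0$.

For the Dantzig selector, $\|G\h\|_\infty\le2B$. Since $\x$ is feasible,
$\|\hat\x\|_1\le\|\x\|_1$, and so
$\|\h\|_1\le2\|\h_{\supp(\x)}\|_1\le2k\|\h\|_\infty$. Thus
$\Gamma\|\h\|_1/K<\|\h\|_\infty$, and (\ref{gauge}) gives
$\|\h\|_\infty\le\Gamma\|G\h\|_\infty\le2\Gamma B$.

For OMP, put $s=\lceil42\Gamma k\rceil$. Then $s\le43\Gamma k\le K/(2\Gamma)$.
By Lemma \ref{eigen}, we may apply Lemma \ref{stop} with $\rho=1/(6\Gamma)$. It
bounds the number of iterations and shows that $\h$ is $s$-sparse with
$\|G\h\|_\infty\le6\sqrt\Gamma B$. Now $\Gamma\|\h\|_1/K\le\|\h\|_\infty/2$,
and (\ref{gauge}) again gives $\|\h\|_\infty\le\Gamma\|G\h\|_\infty$.
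\end{proof}

If $\z\sim N(0,\sigma^2I)$, then (\ref{noise}) holds with
$B=2\sigma\sqrt{\ln n}$ with probability at least $1-1/n$. So the error bounds
of Theorems \ref{upper} and \ref{universal} carry over to Gaussian noise. The
lower bounds concern the worst noise allowed by (\ref{noise}), and we do not
claim them for Gaussian noise.

\section{Number of Measurements}\label{sec4}
We first give a bound that no choice of matrix can avoid.

\begin{thm}\label{rows}
Let $A$ be any $m\times n$ matrix with unit columns.
\begin{itemize}
\item[1.] If $n\ge2m$, then $\Gamma_K\ge K/(2\sqrt m)$ and
$\tau_K(A)\ge K/(15\sqrt m)$.
\item[2.] If $n\ge K^2$ and $\tau_K(A)\le\tau<K/30$, then
\[
 m\ge c\,\frac{K^2}{\tau^2}\cdot\frac{\ln n}{\ln K},
\]
where $c>0$ is an absolute constant.
\end{itemize}
\end{thm}
\begin{proof}
Let $U$ be the matrix with columns $G\al_1,\ldots,G\al_n$ from (\ref{cert}).
It has rank at most $m$, and all entries of $U-I$ have magnitude at most
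$\Gamma_K/K$.

If $n\ge2m$, let $U'$ be the leading $2m\times2m$ block of $U$. Its kernel has
dimension at least $m$, and $U'-I$ acts there as minus the identity. Hence the
Frobenius norm satisfies
\[
 m\le\|U'-I\|_F^2\le4m^2\,\Gamma_K^2/K^2 .
\]
Together with Theorem \ref{lower}, this proves the first part.

For the second part, put $\gamma=15\tau/(2K)<1/4$. Theorem \ref{lower} gives
$\Gamma_K/K\le\gamma$ and $\gamma\ge15/K\ge1/(2\sqrt n)$. Apply Lemma
\ref{alon} to $U$, and use $\ln(1/\gamma)\le\ln K$.
\end{proof}

To match the first part, we need incoherence of order $1/\sqrt m$ together
with restricted isometry far beyond sparsity $\sqrt m$. We take random columns
from a dual BCH code. The reduction to indicator vectors below follows
Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{B}. For general
isometry bounds on independent columns with finitely many moments, see
\cite{GLPT}.

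\begin{lem}\label{design}
Let $0<\eps<1$, and let $m$ be sufficiently large in terms of $\eps$. If
$m\le n\le m^{1/\eps}$ and $K\le m^{1-\eps}$, there is an $m\times n$ matrix
with unit columns such that
\[
 \mu(A)\le\frac{20}{\eps^2\sqrt m},\qquad\delta_{14K}\le\frac12 .
\]
\end{lem}
\begin{proof}
Let $p$ be the least even integer with $p\ge12/\eps^2$, so that
$p\le14/\eps^2$. Let $q$ be the power of $2$ with $m/2<q\le m$. Choose
independent uniformly random polynomials $f_1,\ldots,f_n$ over $\F_q$ of degree
less than $p$. Put
\[
 A_j=q^{-1/2}\bigl((-1)^{\Tr f_j(t)}\bigr)_{t\in\F_q},
\]
and append $m-q$ zero rows.

\emph{Incoherence.} For $i\ne j$, the polynomial $f=f_i+f_j$ is uniformly
distributed. Using $\Tr(\beta t^{2l})=\Tr(\beta^{1/2}t^l)$ repeatedly, we
replace $f$ by a polynomial $\tilde f$ with the same traces, whose nonconstant
monomials have odd degree. Given the even coefficients of $f$, the $p/2$ odd
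coefficients of $\tilde f$ are independent and uniform. So $\tilde f$ is
constant with probability $q^{-p/2}$. Otherwise Lemma \ref{weil} gives
$|\ip{A_i}{A_j}|\le p/\sqrt q\le20/(\eps^2\sqrt m)$. The bound on $\mu(A)$ thus
fails with probability at most $n^2q^{-p/2}$, which tends to $0$ as
$m\to\infty$.

\emph{A counting property.} For $q\ge p$, any $p$ of the $q$ signs in $A_j$ are
independent and uniform, by polynomial interpolation. Khintchine's inequality
therefore gives $\E\ip{A_j}{\vv}^p\le(p/q)^{p/2}\|\vv\|_2^p$ for every fixed
$\vv$. With $\eta=n^{3/p}\sqrt{p/q}$, Markov's inequality yields
\[
 \mathbb{P}\bigl(|\ip{A_j}{\vv}|>\eta\|\vv\|_2\bigr)\le n^{-3}.
\]
Write $a_S=\sum_{i\in S}A_i$, and consider the property
\begin{equation}\label{count}
 \#\bigl\{j\notin S:\ |\ip{A_j}{a_S}|>\eta\|a_S\|_2\bigr\}<|S|
 \quad\text{for all }S\ne\emptyset .
\end{equation}
Conditioning on the columns in $S$ and taking a union bound, we see that
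(\ref{count}) fails with probability at most
$\sum_{k\ge1}n^kn^kn^{-3k}=1/(n-1)$. For large $m$ we can thus fix a matrix
satisfying both (\ref{count}) and the bound on $\mu(A)$.

\emph{Restricted isometry.} Put $s=14K$. Since $n^{3/p}\le m^{\eps/4}$,
\begin{equation}\label{small}
 \eta\sqrt s\le\sqrt{28p}\;m^{-\eps/4}.
\end{equation}
Let $\theta$ be the maximum of $|\ip{a_S}{a_T}|/\sqrt{|S||T|}$ over disjoint
nonempty sets of size at most $s$. If a random set $D$ contains each index
independently with probability $1/2$, then for every $\h$,
\begin{equation}\label{decouple}
 \|A\h\|_2^2-\|\h\|_2^2=4\,\E\ip{A\h_D}{A\h_{D^c}} .
\end{equation}
In particular $\|a_S\|_2^2\le(1+2\theta)|S|$ whenever $|S|\le s$.

Take a pair $S,T$ attaining $\theta$, with $|S|\le|T|$. By maximality, every
$j\in T$ satisfies
\begin{align*}
 |\ip{a_S}{A_j}|&\ge|\ip{a_S}{a_T}|-|\ip{a_S}{a_{T\setminus\{j\}}}|\\
 &\ge\theta\sqrt{|S|}\,\bigl(\sqrt{|T|}-\sqrt{|T|-1}\bigr)
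 \ge\frac{\theta\sqrt{|S|}}{2\sqrt s}.
\end{align*}
By (\ref{count}), some $j\in T$ has $|\ip{a_S}{A_j}|\le\eta\|a_S\|_2$. Hence
$\theta\le2\eta\sqrt s\sqrt{1+2\theta}$. For large $m$ we have
$\eta\sqrt s\le1/4$. This forces $\theta<1$, and then $\theta\le4\eta\sqrt s$.

A nonnegative $s$-sparse vector $\uu$ is the integral over $t>0$ of the
indicator vectors of the sets $\{i:u_i>t\}$. If $u_{(1)}\ge u_{(2)}\ge\cdots$
are its entries, then
\[
 \int_0^\infty\sqrt{\#\{i:u_i>t\}}\,dt
 =\sum_{k\le s}u_{(k)}\bigl(\sqrt k-\sqrt{k-1}\bigr)
 \le\sqrt{1+\ln s}\;\|\uu\|_2 .
\]
Splitting into positive and negative parts, we obtain
\[
 |\ip{A\uu}{A\vv}|\le2\theta(1+\ln s)\|\uu\|_2\|\vv\|_2
\]
for all disjointly supported $s$-sparse $\uu$ and $\vv$. Now (\ref{decouple})
gives $\delta_s\le4\theta(1+\ln s)\le16\eta\sqrt s\,(1+\ln s)$. By
(\ref{small}), this is at most $1/2$ for large $m$.
\end{proof}

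\begin{thm}\label{best}
Let $0<\eps<1$, and let $m$ be sufficiently large in terms of $\eps$. If
$2m\le n\le m^{1/\eps}$ and $K\le m^{1-\eps}$, then
\[
 \frac1{16}\Bigl(1+\frac K{\sqrt m}\Bigr)\le\inf_A\tau_K(A)
 \le\frac{2040}{\eps^2}\Bigl(1+\frac K{\sqrt m}\Bigr),
\]
where $A$ ranges over all $m\times n$ matrices with unit columns. The upper
bound is achieved by OMP with thresholding.
\end{thm}
\begin{proof}
Theorems \ref{lower} and \ref{rows} give
$1+K/\sqrt m\le(\frac12+15)\tau_K(A)$ for every $A$. For the matrix of Lemma
\ref{design}, Theorem \ref{upper} and Lemma \ref{dual} give
$\tau_K(A)\le102\,(1+K\mu(A))$.
\end{proof}

Outside this range a logarithmic gap can remain. Let $\h$ be $s$-sparse with
support $S$, and suppose $\delta_s\le1/2$. Then
$\|\h\|_2\le2\sqrt s\,\|G\h\|_\infty$ and
$\|\h-(G\h)_S\|_2\le\delta_s\|\h\|_2$, so
\[
 \|\h\|_\infty\le(1+2\delta_s\sqrt s)\|G\h\|_\infty .
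\]
A normalized random sign matrix has $\delta_s\le\delta$ with positive
probability once $m\ge C\delta^{-2}s\ln(en/s)$ \cite[Theorem 9.2]{FR}. Apply
these facts to the error of OMP in Theorem \ref{upper}, with $s=14K$ and
$\delta=\tau/(2\sqrt K)$, where $1\le\tau\le\sqrt K$. They show that
$O((K/\tau)^2\ln n)$ rows give $\tau_K(A)\le38\tau$. For such $\tau$, the
second part of Theorem \ref{rows} is therefore sharp up to a factor of order
$\ln K$, however large $n$ is.

Finally, the proof of Theorem \ref{main} applies to low-rank matrices. Let
$A:\mathbb{R}^{N\times N}\to\mathbb{R}^m$ be linear, with
$\|A(\uu\vv^*)\|_2\le1$ for all unit vectors $\uu,\vv$. Replace sparsity by
rank, the $l_1$ norm by the nuclear norm, and the $l_\infty$ norm by the
operator norm. In Step 1 we sample from the singular value decomposition. In
Step 2 we use the matrices $\uu\vv^*$ in place of the $e_j$, and each step
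gains at least $\theta_l^2$. Nothing else changes, so the error bound of
Theorem \ref{lower} holds in this setting as well.

\begin{thm}
Let $A$ be such a map, with $N\le m\le N^2/2$. Over signals of rank at most
$K$ and noise with $\|A^*\z\|_{\mathrm{op}}\le B$, every decoder has worst-case
error at least $\frac1{37}KB\sqrt{N/m}$ in the operator norm.
\end{thm}
\begin{proof}
Put $k=\lceil2m/N\rceil\le\min\{N,3m/N\}$. The matrices supported on the first
$k$ columns form a space of dimension $Nk$. The kernel of $A$ meets it in a
subspace of dimension at least $Nk/2$. By the trace of the orthogonal
projection onto this subspace, some matrix unit has a projection $H$ with
$\|H\|_F^2\ge1/2$. The corresponding entry of $H$ equals $\|H\|_F^2$, so
$\|H\|_{\mathrm{op}}\ge\|H\|_F/\sqrt2$. The nuclear norm of $H$ is at most
$\sqrt k\,\|H\|_F$. Hence $P_K$ contains a multiple of $H$ with operator norm
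$K/\sqrt{2k}$. The error is thus at least
$KB/(15\sqrt{2k})\ge\frac1{37}KB\sqrt{N/m}$.
\end{proof}

\end{document}
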